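# A shrinking method for common fixed points with nearly optimal deterministic complexity on every bounded convex set and at every accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a bounded closed convex set of diameter $D$ in a real Hilbert space. Consider finitely many nonexpansive self-mappings of $E$ with a common fixed point. We determine, up to a fixed power of $\log(3+D/\varepsilon)$, how many rounds of exact evaluations a deterministic method needs to make all residuals at most $\varepsilon$. For two or more mappings, the answer is the sequential fat-shattering dimension of $E$ at the single scale $\varepsilon$. It is attained by a shrinking method whose outputs converge strongly to the common fixed point nearest to a given point. For one mapping, the answer is a localized form of the same dimension. The constants are absolute, and no compactness, symmetry or power-law behaviour of $E$ is assumed. Only evaluations are counted, not arithmetic. We give applications to convex feasibility problems and to Lipschitz convex minimization.

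## 1. Introduction

Throughout, $H$ is a real Hilbert space of finite or infinite dimension, and $E\subset H$ is a nonempty bounded closed convex set of diameter $D$. We write $P_K$ for the metric projection onto $K$, $B(z,R)$ for a closed ball, and $F(T)$ for the fixed point set of $T$. A mapping $T$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$.

Let $T_1,\dots,T_m:E\to E$ be nonexpansive, with $\Theta=\bigcap_iF(T_i)\neq\emptyset$. We seek $x\in E$ such that
$$\max_i\|x-T_ix\|\le\varepsilon. \tag{1.1}$$
Common solution problems for strict pseudocontractions, variational inequalities and generalized mixed equilibrium problems take this form under the usual assumptions; see Section 4.

A *method* is deterministic and knows $E$, $m$ and $\varepsilon$. In one *round* it selects $x\in E$ and receives $T_1x,\dots,T_mx$. All other computation is free. Let $\mathcal N_m(E,\varepsilon)$ be the least number of rounds that suffices to output a solution of (1.1) for every such family.

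In 2008, Takahashi, Takeuchi and Kubota [2] proposed the shrinking projection method
$$E_1=E,\qquad E_{n+1}=\{w\in E_n:\|t_n-w\|\le\|x_n-w\|\},\qquad x_{n+1}=P_{E_{n+1}}x_0, \tag{1.2}$$
where $t_n$ is a Mann step from $x_n$. In 2011, Jitpeera and Kumam [1] took for $t_n$ an average of five nonexpansive mappings at $x_n$ and proved that $x_n\to P_\Theta x_0$. Their theorem, which is our starting point, gives no rate. It leaves two questions. How quickly can a given set $E$ be shrunk by half-spaces? Can any other use of the evaluations do better?

Two extreme situations are understood. Halpern's iteration gives $\mathcal N_1=O(D/\varepsilon)$ [3], which is optimal in high dimension when only a bound on the distance to a solution is known [4]. In $\mathbb R^d$, cutting-plane methods need $O(d\log(3+D/\varepsilon))$ rounds; see [5, 6].

For general sets we use a notion from online learning [11]. A *tree* of depth $d$ is a sequence $(u_1,\dots,u_d)$ in which $u_k$ is a function of the signs $\sigma_1,\dots,\sigma_{k-1}\in\{\pm1\}$. A set $A\subset H$ *$t$-shatters* a tree with values in $B(0,1)$ if there are a real-valued tree $(s_k)$ and *witnesses* $w_\sigma\in A$ such that
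$$\sigma_k(\langle u_k,w_\sigma\rangle-s_k)\ge t/2\qquad(\sigma\in\{\pm1\}^d,\ k\le d). \tag{1.3}$$
The largest such $d$ is the *sequential fat-shattering dimension* $\operatorname{sfat}(A,t)$.

In 2012, Sridharan [7, Section 10.1.2] asked whether the ordinary fat-shattering dimension determines the oracle complexity of convex minimization. In 2026, Bullins, Guzmán, Martínez-Rubio and Molina [8] bounded that complexity through the sequential dimension, using a whole range of scales. Theirs is the closest earlier work. It covers general norms and is nearly sharp for high-dimensional $\ell_p$ balls; efficient and smooth versions for those balls appear in [9, 10]. As its authors note, however, the approach gives no error below order $1/N$ after $N$ queries. It is therefore far from sharp even on a segment.

In this paper we obtain matching bounds for every $E$ and every $\varepsilon$. Put $\ell=\log(3+D/\varepsilon)$. Write $a\preceq b$ if $1+a\le C\ell^C(1+b)$ with an absolute constant $C$, and $a\asymp b$ if also $b\preceq a$. For $0<\varepsilon\le D$ we prove
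$$\mathcal N_m(E,\varepsilon)\asymp\operatorname{sfat}(E,\varepsilon)\qquad(m\ge2), \tag{1.4}$$
$$\mathcal N_1(E,\varepsilon)\asymp\sup_{z\in E,\ R>0}\operatorname{sfat}\big(E\cap B(z,R),\sqrt{\varepsilon R}\big). \tag{1.5}$$
The bound (1.4) is attained by shrinking $E$ with half-spaces, using a different choice of points from (1.2). Formula (1.4) also holds for Lipschitz convex minimization. This settles the sequential, deterministic form of Sridharan's question for Hilbert norms, up to logarithms. We do not treat randomized methods, and we do not claim that our points are cheap to compute.

The proof has two main new ingredients. First, after removing a subspace of dimension about $\operatorname{sfat}(E,\varepsilon)$, that one number controls all coarser scales. Second, the removed subspace can be handled at additive cost, by recording the slacks of the cuts as coordinates in an $\ell_1$ ball.

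Several ideas are borrowed. The counting in Lemma 2.8 is related to the offset processes of [8]. The Gaussian step is in the spirit of Milman and Pisier [12, 13]. The rescaling of cuts is a form of Shor's space dilation [14], and Theorem 3.3 uses recursive regularization as in [15]. The lower bounds use resisting oracles [5].

## 2. Preliminaries

The letter $C$ denotes absolute constants. For a finite-dimensional subspace $V$, put $P_V^\perp=I-P_V$. Random signs are independent and uniform.

Let $h_d(A,s)$ be the least number $h$ with the following property. For each tree $(u_k)$ of depth $d$ in $B(0,1)$ there are at most $e^h$ real-valued trees $(\xi_k)$, called *predictors*, such that for every $w\in A$ and every $\sigma$ some predictor satisfies
$$|\langle u_k,w\rangle-\xi_k|\le s\qquad(k\le d). \tag{2.1}$$

The following facts are immediate from the definitions.

- Both $h_d$ and $\operatorname{sfat}$ are translation invariant and nonincreasing in the scale. Neither increases on passing to a subset or an orthogonal projection. Also, $h_d$ is nondecreasing in $d$.
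- We have $h_d(A+A',s+s')\le h_d(A,s)+h_d(A',s')$. For a union of $M$ sets, $h_d$ is at most $\log M$ plus the largest individual value.
- If $A$ lies in a ball of radius $s$, then $h_d(A,s)=0$.
- If $\operatorname{sfat}(A,t)\ge d$, then $h_d(A,t/3)\ge d\log2$, since different paths need different predictors.

Summing (1.3) over $k$ and averaging over $\sigma$ gives $dt/2\le R\sqrt d$ when $A=B(z,R)$. Thus
$$\operatorname{sfat}(B(z,R),t)\le4R^2/t^2. \tag{2.2}$$

**Lemma 2.1** (see [11]). *If $\operatorname{diam}A\le R$ and $0<s\le R$, then $h_d(A,s)\le\operatorname{sfat}(A,s)\log(2edR/s)$.*

**Lemma 2.2** (Pisier; see [12, Chapter 2]). *Let $\|\cdot\|_*$ be a norm on $H$ with $\|x\|/R\le\|x\|_*\le\|x\|$. Let $g$ be a standard Gaussian vector in $\mathbb R^q$, and let $w(g)\in H$ be square integrable. Then*
$$\Big(\mathbb E\Big\|\sum_ig_i\,\mathbb E[g_iw]\Big\|_*^2\Big)^{1/2}\le C(1+\log R)\,(\mathbb E\|w\|_*^2)^{1/2}.$$

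**Lemma 2.3** (Sudakov; see [12, Chapter 5]). *If $K\subset\mathbb R^q$ and $\mathbb E\sup_{w\in K}\langle g,w\rangle\le W$, then $K$ is a union of at most $\exp(CW^2/r^2)$ sets of diameter at most $r$.*

**Lemma 2.4** (see [1, Lemma 2.4]). *If $T:E\to E$ is nonexpansive, $y_j\rightharpoonup y$ and $y_j-Ty_j\to0$, then $Ty=y$.*

**Lemma 2.5.** *Let $\Omega$ consist of at least two of the witnesses of a $t$-shattered tree of depth $d$. Let $X$ be a finite-dimensional subspace with $\operatorname{diam}P_X\Omega\le t/2$. Then there are subsets $\Omega_\pm\subset\Omega$, each of size at least $|\Omega|/(2d)$, and a unit vector $e$ such that*
$$\langle e,w_+-w_-\rangle\ge t/2\qquad(w_\pm\in\Omega_\pm).$$
*The vector $e$ is a multiple of $P_X^\perp u$ for some vector $u$ of the tree.*

*Proof.* Descend from the root, always entering a child that holds at least as many points of $\Omega$ as its sibling. The $d$ children not entered hold $|\Omega|-1$ points. One of them therefore holds at least $|\Omega|/(2d)$ points, and so does its sibling. These two children give $\Omega_\pm$.

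The vector $u$ at their parent satisfies $\langle u,w_+-w_-\rangle\ge t$. Hence $\langle P_X^\perp u,w_+-w_-\rangle\ge t/2$, and we normalize $P_X^\perp u$. ∎

To *thin* $\Omega$ along a unit vector $e$ with width $\eta$, divide the range of $\langle e,\cdot\rangle$ into intervals of length $\eta$ and keep the most populated one. This divides $|\Omega|$ by at most $1+\operatorname{diam}\Omega/\eta$.

We next define two games.

In the first, a rule selects $x_k\in E$ and then receives an arbitrary unit vector $u_k$. Put
$$E_1=E,\qquad E_{k+1}=\{w\in E_k:\langle u_k,w-x_k\rangle\ge\delta\}. \tag{2.3}$$
The *shrinking number* $\operatorname{sh}(E,\delta)$ is the least $N$ for which some rule guarantees $E_{N+1}=\emptyset$.

In the second, a player names $x_k\in H$, and an opponent answers with a unit vector
$$e_k\perp x_1,\dots,x_k,e_1,\dots,e_{k-1}. \tag{2.4}$$
The *index* $\operatorname{ind}(E,\delta)$ is the largest $n$ for which the opponent can guarantee that some $p\in E$ satisfies $\langle e_k,p\rangle\ge\delta$ for all $k\le n$. It is finite by Bessel's inequality.

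**Lemma 2.6.** *For $\delta>0$ and every integer $\lambda\ge1$:*

1. $\operatorname{ind}(E,\delta)<\operatorname{sh}(E,\delta)$;
2. $1+\operatorname{ind}(E,\delta)\le\lambda^2(1+\operatorname{ind}(E,\lambda\delta))$;
3. $\operatorname{sfat}(E,4\delta)\le C\log(3+D/\delta)\,(1+\operatorname{ind}(E,\delta))$.

*Proof.* For (1), answer the rule with $u_k=e_k$. For (2), feed each query $\lambda^2$ times to the strategy for $\delta$, and return the sum of its answers divided by $\lambda$.

For (3), let $t=4\delta$ and $d=\operatorname{sfat}(E,t)\ge1$. The opponent keeps a set $\Omega$, initially all $2^d$ witnesses, and the span $X$ of all vectors named so far. Whenever $X$ acquires a new orthonormal direction, the opponent thins $\Omega$ along it with width $t/(2\sqrt{2d})$. During the first $d$ rounds, this keeps $\operatorname{diam}P_X\Omega\le t/2$.

After adjoining $x_k$ to $X$, apply Lemma 2.5. Either $\langle e,\cdot\rangle\ge\delta$ on $\Omega_+$ or $\langle-e,\cdot\rangle\ge\delta$ on $\Omega_-$. Keep the corresponding subset and answer with $e$ or $-e$.

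A round divides $|\Omega|$ by at most $Q=2d(1+2D\sqrt{2d}/t)^2$. So $n$ rounds can be completed whenever $Q^n\le2^d$. By (2.2), $\log Q\le C\log(3+D/\delta)$. ∎

**Lemma 2.7.** *Let $e_1,\dots,e_n$ be orthonormal and $\delta>0$. There are mappings $\Sigma:H\to H$ and $c:H\to(-\infty,\delta]$ such that:*

1. $\|\Sigma x-\Sigma y\|^2+|c(x)-c(y)|^2\le\|x-y\|^2$;
2. *if $\langle e_i,p\rangle\ge\delta$ for all $i$, then $\Sigma p=p$ and $c(p)=\delta$;*
3. *if $k\le n$ and $x\perp e_k,\dots,e_n$, then $c(x)\le0$, and $\Sigma x$ and $c(x)$ depend only on $x,\delta,e_1,\dots,e_k$.*

*Proof.* Put $c_0=\delta$, $c_i=\min\{c_{i-1},\langle e_i,x\rangle\}$ and $c(x)=c_n$. Obtain $\Sigma x$ from $x$ by replacing each coordinate $\langle e_i,x\rangle$ with $\max\{c_{i-1},\langle e_i,x\rangle\}$.

Then $(\Sigma x,c(x))$ arises from $(x,\delta)$ by successively sorting pairs of coordinates. Sorting is nonexpansive on $\mathbb R^2$, which proves (1). Statements (2) and (3) follow from the formulas. ∎

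The last lemma bounds the total slack of every point that survives a sequence of central cuts.

**Lemma 2.8.** *Let $Z_1=Z$ be a nonempty convex set of diameter at most $R$ in a Hilbert space. Let $\alpha>0$, and let $d\ge(R/\alpha)^4$ be a positive integer. As long as $Z_k\ne\emptyset$, we select $z_k\in Z_k$, and an opponent selects a unit vector $u_k$ and a convex set*
$$Z_{k+1}\subset Z_k^+:=\{z\in Z_k:\langle u_k,z-z_k\rangle\ge0\}.$$
*The points can be selected so that, for all $k$ and all $z\in Z_k^+$,*
$$\sum_{j\le k}\langle u_j,z-z_j\rangle\le45\int_\alpha^\infty h_d(Z,s)\,ds+32\alpha k. \tag{2.5}$$

*Proof.* By scaling, take $\alpha=1$. Denote the integral by $\tau$.

A *scheme* in a convex set $K\subset Z$ is a finite binary tree whose nodes carry points of $K$. At each inner node, with left and right children carrying $z^-$ and $z^+$, we require two things:

- the node carries $(z^-+z^+)/2$;
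- a unit vector $v$ is given such that $\langle v,w-z^-\rangle\ge0$ for every leaf point $w$ of the right subtree.

The *gain* of the node is $\frac12\langle v,z^+-z^-\rangle-15$. The *score* of the scheme is the expected total gain along a random walk from the root to a leaf, where $\sigma_k=1$ means a step to the right.

*We claim that every score is at most $45\tau+1$.* The points along the walk form a martingale, so its squared increments have expected sum at most $R^2$. Since $a-15\le a^2$, every score is at most $R^2$.

We may assume that the score is nonnegative. The expected length $\bar\nu$ of the walk then satisfies $15\bar\nu\le R\sqrt{\bar\nu}$, so $\bar\nu\le R^2$. By Markov's inequality, the steps after the first $d$ contribute at most $R^4/d\le1$.

Let $w$ be the final leaf point. For $k\le d$, put $Y_k=\langle v_k,w-z_k^-\rangle$, using the data of the $k$th node. Set $v_k=0$ and $Y_k=0$ once the walk has ended. Let $\nu$ be the expected number of inner nodes among the first $d$ nodes. Then $Y_k\ge0$ when $\sigma_k=1$, and $\mathbb E[Y_k1_{\sigma_k=-1}]=0$. The first $d$ steps contribute
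$$\mathbb E\sum_kY_k1_{\sigma_k=1}-15\nu. \tag{2.6}$$

Call a random set $I\subset\{1,\dots,d\}$ predictable if the event $k\in I$ depends only on $\sigma_1,\dots,\sigma_{k-1}$. Let $I_\pm$ be the number of $k\in I$ with $\sigma_k=\pm1$. Since $e^{1/3}+e^{-2/3}<2$, we have $\mathbb E\exp((I_+-2I_-)/3)\le1$. For any family of at most $e^h$ predictable sets, Jensen's inequality and symmetry give
$$\mathbb E\max_I(I_+-2I_-)\le3h,\qquad\mathbb E\max_I(I_--2I_+)\le3h. \tag{2.7}$$

Take predictors for $(v_k)$ at scale $s$ and put $\hat Y_k=\xi_k-\langle v_k,z_k^-\rangle$. For a predictor satisfying (2.1), the following inclusions of index sets hold:
$$\{Y_k<-2s\}\subset\{\hat Y_k<-s\}\subset\{\sigma_k=-1\},$$
$$\{Y_k>3s\}\subset\{\hat Y_k>2s\}\subset\{Y_k>s\}.$$
Hence (2.7) yields
$$\mathbb E\,\#\{Y_k<-2s\}\le3h_d(Z,s),$$
$$\mathbb E\,\#\{\sigma_k=1,\ Y_k>3s\}\le2\,\mathbb E\,\#\{\sigma_k=-1,\ Y_k>s\}+3h_d(Z,s).$$

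Integrate over $s\ge1$. The first inequality gives $\beta:=\mathbb E\sum_k\max\{-Y_k,0\}\le2\nu+6\tau$. The zero-mean property shows that $\mathbb E\sum_k\max\{Y_k,0\}1_{\sigma_k=-1}=\beta$. The second inequality therefore gives
$$\mathbb E\sum_kY_k1_{\sigma_k=1}\le3\nu+6\beta+9\tau\le15\nu+45\tau.$$
With (2.6), this proves the claim.

*Selection of the points.* For a continuous affine function $f$, let $\Phi(K,f)$ be the supremum, over schemes in $K$, of the score plus the value of $f$ at the root. Schemes with one node show that $\Phi(K,f)\ge\sup_Kf$.

Put $f_k=\sum_{j<k}\langle u_j,\cdot-z_j\rangle$. Choose a scheme within $1$ of $\Phi(Z_k,f_k)$, and let $z_k$ be its root point. Join this scheme, on the left, to any scheme in $Z_k^+$, on the right, using the vector $u_k$. The result is a scheme in $Z_k$. Thus, if $Z_k^+\neq\emptyset$,
$$\Phi(Z_k,f_k)\ge\tfrac12\big(\Phi(Z_k,f_k)-1\big)+\tfrac12\Phi(Z_k^+,f_{k+1})-15.$$
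So $\Phi(Z_k^+,f_{k+1})\le\Phi(Z_k,f_k)+31$. Since $\Phi$ is monotone in the set and $\Phi(Z,0)\le45\tau+1$, (2.5) follows. ∎

## 3. Main Results

We first determine how quickly a convex set can be shrunk. The results on fixed points will follow from this.

**Theorem 3.1.** *For every nonempty bounded closed convex set $E\subset H$ and every $\varepsilon>0$,*
$$\operatorname{sh}(E,\varepsilon)\asymp\operatorname{sfat}(E,\varepsilon)\asymp\operatorname{ind}(E,\varepsilon). \tag{3.1}$$

*Proof.* Let $L\ge L_0$ satisfy $D\le e^L$. Here $L_0$ is a sufficiently large absolute constant, and the constants $C$ in Steps 1–4 do not depend on it. Put $n=\operatorname{sfat}(E,1/2)$, so that $n\le16e^{2L}$ by (2.2). In Steps 1–4 we prove
$$\operatorname{sh}(E,4L^6)\le N:=\lceil L^{10}(n+1)\rceil. \tag{3.2}$$

Note that $N\le e^{3L}$. Write $h$ for $h_{d_0}$, where $d_0=\lceil e^{12L}\rceil$. By Lemma 2.1,
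$$h(K,s)\le CL\operatorname{sfat}(K,s)\qquad(s\ge1/2,\ \operatorname{diam}K\le e^{4L}). \tag{3.3}$$
Let $A=E-E$, a symmetric convex set. Since $h(A,1)\le2h(E,1/2)$, there is an integer $b\ge1$ with
$$h(A,1)\le b\le CL(n+1).$$

**Step 1.** *There are a subspace $V_0$ with $\dim V_0\le b$ and a number $W=CL^2b$ such that*
$$\mathbb E\sup_{w\in A}\langle g_U,w\rangle\le W\qquad(U\subset V_0^\perp,\ \dim U\le32b), \tag{3.4}$$
*where $g_U$ is a standard Gaussian vector in $U$.*

Let $\|\cdot\|_*$ be the gauge of $A+B(0,1)$. Then $\|x\|/(e^L+1)\le\|x\|_*\le\|x\|$. For a linear map $G:\mathbb R^r\to H$, put
$$\gamma(G)=(\mathbb E\|Gg\|_*^2)^{1/2},\qquad v(G)=10^{-r}\det(G^*G)^{1/2},$$
with $v(G)=1$ when $r=0$.

If $\gamma(G)\le1\le v(G)$, the arithmetic–geometric mean inequality gives $100r\le\operatorname{tr}G^*G\le(e^L+1)^2$. So the supremum of $v(G)$ over all $r$ and all $G$ with $\gamma(G)\le1$ is finite. Fix such a $G$ for which $v(G)$ is at least $1$ and at least half the supremum. Let $V_0$ be its range.

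Apply the definition of $h$ to the constant tree formed by an orthonormal basis of $V_0$, along one fixed path. This covers $P_{V_0}A$ by at most $e^b$ cubes of side $2$. Hence $\{x\in V_0:\|x\|_*<2\}$ is covered by at most $e^b$ cubes of side $8$. This set contains $Gg$ with probability at least $3/4$, and the density of $Gg$ is at most $(10\sqrt{2\pi})^{-r}$. Therefore $3/4\le e^{b-r}$, and so $r\le b$.

Now let $Q:\mathbb R^q\to H$ satisfy $\gamma(Q)\le1$, and let $s_1\ge s_2\ge\cdots$ be the singular values of $P_{V_0}^\perp Q$. Let $Q_j$ be the restriction of $Q$ to the span of the first $j$ right singular vectors. Jensen's inequality gives $\gamma(Q_j)\le1$.

With $\theta=j/(r+j)$, the map $G'(x,y)=(1-\theta)Gx+\theta Q_jy$ satisfies $\gamma(G')\le1$. Consequently
$$2\ge\frac{v(G')}{v(G)}=(1-\theta)^r\prod_{i\le j}\frac{\theta s_i}{10}\ge\Big(\frac{\theta s_j}{10e}\Big)^j,$$
where $(1-\theta)^r$ is read as $1$ if $r=0$. Thus $s_j\le20e(1+b/j)$. For $q\le32b$, it follows that
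$$\sum_js_j\le CLb. \tag{3.5}$$

Finally, let $e_1,\dots,e_q$ be an orthonormal basis of $U$, and write $g_U=\sum g_ie_i$. Choose a measurable, countably valued $w(g)\in A$ that maximizes $\langle g_U,\cdot\rangle$ to within $1$. Let $Q$ have columns $\mathbb E[g_iw]$. Lemma 2.2 gives $\gamma(Q)\le CL$. The number
$$\mathbb E\langle g_U,w\rangle=\sum_i\langle e_i,\mathbb E[g_iw]\rangle$$
is at most the sum of the singular values of $P_{V_0}^\perp Q$. So (3.5), after scaling, proves (3.4).

Put $A'=P_{V_0}^\perp A$. The case $\dim U=1$ of (3.4) shows that $A'\subset B(0,2W)$.

**Step 2.** *For every integer $J$ with $1\le J\le16b$, there is a subspace $U_J\subset V_0^\perp$ such that $\dim U_J\le32b$ and*
$$\operatorname{sfat}(P_{U_J}^\perp A',32J)<d:=\lceil L^5b/J\rceil. \tag{3.6}$$

Suppose not. Put $t=32J$ and $q=\lceil16b/J\rceil$, so that $16b\le Jq\le32b$.

For each $U\subset V_0^\perp$ with $\dim U\le32b$, we construct a *block*. It consists of a tree $(e_1,\dots,e_q)$ in $(V_0+U)^\perp$ that is orthonormal along every path, a real-valued tree $(s_i)$, and points $\tilde w_\sigma\in A'$, such that
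$$\sigma_i(\langle e_i,\tilde w_\sigma\rangle-s_i)\ge4J,\qquad\mathbb E\tilde w_\sigma=0,\qquad\|P_U\tilde w_\sigma\|^2\le4bJ. \tag{3.7}$$

By our supposition, $A'$ $t$-shatters a tree of depth $d$ whose vectors lie in $(V_0+U)^\perp$. By (3.4) and Lemma 2.3, some set $\Omega$ of its witnesses satisfies
$$|\Omega|\ge2^d\exp(-CL^4b/J),\qquad\operatorname{diam}P_U\Omega\le4\sqrt{bJ}.$$

Split $\Omega$ by Lemma 2.5, and thin both parts along the resulting vector with width $t/(2\sqrt q)$. Repeat in each part, taking for $X$ the span of the vectors already produced on that path. Each level divides the sizes by at most $e^{CL}$. Since $q\le32b/J$ and $d\ge L^5b/J$, all $q$ levels can be completed when $L_0$ is large.

We obtain a tree in $(V_0+U)^\perp$ that is orthonormal along paths and is $(t/2)$-shattered by points $w_\sigma\in\Omega$. The points $\tilde w_\sigma=\frac12(w_\sigma-\mathbb Ew_\sigma)$ lie in $A'$, and they satisfy (3.7) after the thresholds are adjusted.

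Now concatenate $J$ blocks. For each block, take for $U$ the span of all vectors on the preceding path. Let $\tilde w^1,\dots,\tilde w^J$ be the points selected by random signs, and put
$$p=\frac1J\sum_l\tilde w^l\in A'.$$
For a node $i$ in block $j$, let $I_i=\sum_{l>j}\langle e_i,\tilde w^l\rangle$ be the contribution of the later blocks. The contribution of the earlier blocks is already known at that node. So there is a real-valued tree $(s_i')$ with
$$\sigma_i(\langle e_i,p\rangle-s_i')\ge4-|I_i|/J. \tag{3.8}$$

Each $\tilde w^l$ has mean zero given the earlier blocks, and the vectors on a path are orthonormal. Hence (3.7) gives
$$\mathbb E\sum_iI_i^2=\sum_l\mathbb E\sum_{i\text{ before block }l}\langle e_i,\tilde w^l\rangle^2\le4bJ^2.$$
The expected number of nodes with $|I_i|>2J$ is therefore at most $b\le Jq/16$. With probability at least $3/4$, at most $Jq/4$ nodes are of this kind.

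On that event, (3.8) shows that a predictor accurate to within $1$ for $p$ guesses at least three quarters of the signs, by the sign of $\xi_i-s_i'$. By Hoeffding's inequality, a fixed predictor does so with probability at most $e^{-Jq/8}\le e^{-2b}$. Since $h(A',1)\le b$, at most $e^b$ predictors are needed. This gives $3/4\le e^{-b}$, a contradiction.

**Step 3.** *There is a subspace $V$ such that*
$$\dim V\le CL^2(n+1),\qquad\int_{32}^\infty h(P_V^\perp E,s)\,ds\le CL^9(n+1). \tag{3.9}$$

Let $V$ be the sum of $V_0$ and the spaces $U_J$ for $J=1,2,4,\dots$ with $J\le16b$. Its dimension is at most $CLb$.

For $s\ge32$, apply (3.6) with the largest such $J$ satisfying $32J\le s$. This gives
$$\operatorname{sfat}(P_V^\perp A,s)\le CL^5(1+b/s).$$
The set $P_V^\perp E$ lies in a translate of $P_V^\perp A\subset B(0,2W)$. So the integrand in (3.9) vanishes for $s\ge2W$. By (3.3), the integral is at most $CL^6(W+Lb)\le CL^8b$, as required.

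**Step 4.** *Inequality (3.2) holds.*

Put $\theta=L^{-3}$ and $\Gamma=P_V^\perp+e^{-L}P_V$. In the Hilbert space $H\oplus\mathbb R^N$, consider
$$Z=\Gamma E\times O,\qquad O=\Big\{y\in\mathbb R^N:\sum_j|y_j|\le N\Big\}.$$

For $1\le s\le N$, round the coordinates of $y\in O$ toward zero to multiples of $s$. There are at most $(2N+1)^{N/s}$ outcomes, and the error has Euclidean norm at most $\sqrt{sN}$. So (2.2) and (3.3) give $h(O,s)\le CLN/s$; compare [8]. For $s\ge N$, we have $h(O,s)=0$.

The set $e^{-L}P_VE$ lies in a ball of radius $1$. Hence $h(Z,3s)\le h(P_V^\perp E,s)+h(O,s)$ for $s\ge1$. Together with (3.9), this yields
$$45\int_{96}^\infty h(Z,s)\,ds+32\cdot96\,N\le CL^2N\le N/\theta. \tag{3.10}$$
Also $\operatorname{diam}Z\le3e^{3L}$, so Lemma 2.8 applies with $\alpha=96$ and depth $d_0$.

We now define the rule. Before round $k$, we have points $x_j$, vectors $a_j$ and affine functions $Y_j(w)=\langle a_j,w-x_j\rangle$ for $j<k$. Put
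$$Z_k=\{(\Gamma w,y)\in Z:\ y_j=\theta Y_j(w)\ge0\text{ for all }j<k\}.$$
Let $z_k=(\Gamma x_k,y^k)\in Z_k$ be the point selected by Lemma 2.8, and play $x_k\in E$. If $Z_k$ is empty, play arbitrarily from then on.

On receiving $u_k$, define
$$\Lambda_kw=(\Gamma w,\theta\langle a_1,w\rangle,\dots,\theta\langle a_{k-1},w\rangle,0,\dots,0),$$
$$G_k=\Lambda_k^*\Lambda_k=\Gamma^2+\theta^2\sum_{j<k}a_j\otimes a_j,$$
$$a_k=\frac{u_k}{\langle u_k,G_k^{-1}u_k\rangle^{1/2}},\qquad\hat u_k=\Lambda_kG_k^{-1}a_k.$$
Then $\|\hat u_k\|^2=\langle a_k,G_k^{-1}a_k\rangle=1$.

For $z=(\Gamma w,y)\in Z_k$, the vectors $z-z_k$ and $\Lambda_k(w-x_k)$ differ only in the coordinates $y_j$ with $j\ge k$, where $\hat u_k$ vanishes. Therefore
$$\langle\hat u_k,z-z_k\rangle=Y_k(w). \tag{3.11}$$
In particular, $\hat u_k$ and $Z_{k+1}$ form a legal move of the opponent in Lemma 2.8.

Suppose that some $p\in E$ satisfies $\langle u_k,p-x_k\rangle\ge4L^6$ for all $k\le N$. We show by induction that
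$$\hat p_k=(\Gamma p,\theta Y_1(p),\dots,\theta Y_{k-1}(p),0,\dots,0)\in Z_k.$$
This is clear for $k=1$. If it holds for $k$, then $Y_k(p)\ge4L^6\|a_k\|$, so $\hat p_k\in Z_k^+$. Lemma 2.8, (3.10) and (3.11) give $\theta\sum_{j\le k}Y_j(p)\le N$. Hence $\hat p_{k+1}\in Z_{k+1}$.

At $k=N$ we obtain
$$\theta\sum_{k\le N}\|a_k\|\le\frac N{4L^6}=\frac{N\theta^2}4.$$

Each $G_k$ is the identity plus an operator of finite rank, and $\det G_{k+1}=(1+\theta^2)\det G_k$. Using $\Gamma^2\le I$, Hadamard's inequality and $1+s^2\le e^s$ for $s\ge0$, we find
$$e^{-2L\dim V}(1+\theta^2)^N=\det G_{N+1}\le\prod_k(1+\theta^2\|a_k\|^2)\le e^{N\theta^2/4}.$$
Since $\log(1+\theta^2)\ge\theta^2/2$, this gives
$$\tfrac14L^4(n+1)\le\tfrac14N\theta^2\le2L\dim V\le CL^3(n+1).$$
This is false when $L_0$ is large. So no such $p$ exists, and (3.2) is proved.

**Step 5.** *The three quantities agree at the same scale.*

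Applying (3.2) to $E/(2\delta)$ gives
$$\operatorname{sh}(E,8L^6\delta)\le2L^{10}(1+\operatorname{sfat}(E,\delta))\qquad(L\ge L_0,\ D\le2\delta e^L).$$
Take $L=C\ell$ and $\lambda=8L^6$, with $C$ large enough that this applies to both $\delta=\varepsilon/\lambda$ and $\delta=\varepsilon$. Omitting $E$ from the notation and using Lemma 2.6, we get
$$\operatorname{sh}(\varepsilon)\preceq\operatorname{sfat}(\varepsilon/\lambda)\preceq\operatorname{ind}(\varepsilon/(4\lambda))\preceq\operatorname{ind}(\lambda\varepsilon)\le\operatorname{sh}(\lambda\varepsilon)\preceq\operatorname{sfat}(\varepsilon),$$
$$\operatorname{sfat}(\varepsilon)\preceq\operatorname{ind}(\varepsilon/4)\preceq\operatorname{ind}(\varepsilon)\le\operatorname{sh}(\varepsilon).$$
This proves (3.1). ∎

By Theorem 3.1 and Lemma 2.6(2), changing the scale by a factor of at most $C\ell^C$ changes each quantity in (3.1) only within $\asymp$. We use this freely below.

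**Theorem 3.2.** *Let $E\subset H$ be bounded, closed and convex, and let $0<\varepsilon\le D$ and $x_0\in H$. Let $T_1,\dots,T_m:E\to E$ be nonexpansive, with $\Theta\ne\emptyset$. Run a rule attaining $\operatorname{sh}(E,\varepsilon/2)$. At its point $x_k$, choose $i$ maximizing $\|T_ix_k-x_k\|$, and let $u_k$ be the unit vector in the direction of*
$$\begin{cases}T_ix_k-x_k,&\text{if }\|T_ix_k-x_k\|>\varepsilon,\\ x_0-x_k,&\text{otherwise}.\end{cases} \tag{3.12}$$
*If this vector is zero, use any unit vector. Among the queried points satisfying (1.1), let $y_\varepsilon$ be one nearest to $x_0$. Then:*

1. *$y_\varepsilon$ exists, and the number of rounds is $\preceq\operatorname{sfat}(E,\varepsilon)$;*
2. *$y_\varepsilon\to P_\Theta x_0$ strongly as $\varepsilon\to0$;*
3. *$\mathcal N_m(E,\varepsilon)\asymp\operatorname{sfat}(E,\varepsilon)$ for every $m\ge2$.*

*Proof.* **Step 1.** Let $p=P_\Theta x_0$. The last set in (2.3) is empty, so $\langle u_k,p-x_k\rangle<\varepsilon/2$ for some $k$.

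In the first case of (3.12), the inequality $\|T_ix_k-p\|\le\|x_k-p\|$ would give
$$\langle u_k,p-x_k\rangle\ge\tfrac12\|T_ix_k-x_k\|>\varepsilon/2.$$
So this $x_k$ satisfies (1.1). Moreover, $\|x_k-x_0\|-\|p-x_0\|\le\langle u_k,p-x_k\rangle$. Thus $y_\varepsilon$ exists and
$$\|y_\varepsilon-x_0\|\le\|p-x_0\|+\varepsilon/2. \tag{3.13}$$
Theorem 3.1 bounds the number of rounds. This proves (1).

**Step 2.** Let $\varepsilon_j\to0$. By Lemma 2.4, every weak cluster point of $(y_{\varepsilon_j})$ lies in $\Theta$. By (3.13), it equals $p$. Hence $y_{\varepsilon_j}\rightharpoonup p$ and $\|y_{\varepsilon_j}-x_0\|\to\|p-x_0\|$. Together these give strong convergence.

**Step 3.** For the lower bound in (3), it suffices to take $m=2$. Translate $E$ so that $\pm(D/4)f\in E$ for some unit vector $f$. Put
$$K=\tfrac1{10}\{w-\langle w,f\rangle f:w\in E\}.$$
This set is convex and weakly compact. Since $w-\langle w,f\rangle f\in E+4E=5E$, we have
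$$K+[-D/8,D/8]f\subset E. \tag{3.14}$$

Let $\delta=2\varepsilon$. Suppose that a method succeeds in $N$ rounds and that $\operatorname{ind}(E,10\delta)\ge N+2$. Since $0\in E$, this implies $10\delta\le D$.

In the game (2.4), name $f$ first and discard the answer. Then name the method's queries $x_1,\dots,x_N$ and its output $x_{N+1}$, receiving $e_1,\dots,e_{N+1}\perp f$. Answer the queries with the values of
$$T_\pm x=P_K\Sigma x\pm\min\{\delta-c(x),\delta\}f,$$
where $\Sigma$ and $c$ come from Lemma 2.7. By Lemma 2.7(3), the values at $x_k$ are determined as soon as $e_k$ is known.

By (3.14), the mappings $T_\pm$ take values in $E$. They are nonexpansive by Lemma 2.7(1), because $K\perp f$. The game supplies $p\in E$ with $\langle e_k,p\rangle\ge10\delta$ for all $k$. By Lemma 2.7(2), the point $\frac1{10}(p-\langle p,f\rangle f)$ is fixed by both mappings.

However, $c(x_{N+1})\le0$, so $\|T_+x_{N+1}-T_-x_{N+1}\|=4\varepsilon$. This contradicts (1.1). Hence $\operatorname{ind}(E,20\varepsilon)\le\mathcal N_2(E,\varepsilon)+1$, and Theorem 3.1 completes the proof. ∎

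For a single mapping, deeper cuts are available.

**Theorem 3.3.** *For every bounded closed convex set $E\subset H$ and $0<\varepsilon\le D$, the complexity $\mathcal N_1(E,\varepsilon)$ satisfies (1.5).*

*Proof.* **Step 1. The lower bound.** Radii $R<\varepsilon$ contribute at most $4$ to (1.5), by (2.2). Radii $R>D$ contribute no more than $R=D$. So let $\varepsilon\le R\le D$, $K=E\cap B(z,R)$ and $\delta=3\sqrt{\varepsilon R}$.

Suppose that a method succeeds in $N$ rounds and that $\operatorname{ind}(K,\delta)\ge N+1$. Feed its queries and its output $x$ to the opponent for $K$, and answer with $T=P_K\Sigma$. For the resulting $p\in K$, Lemma 2.7 gives
$$\|Tx-p\|^2\le\|x-p\|^2-\delta^2.$$
But $\|x-Tx\|\le\varepsilon$ and $\|Tx-p\|\le2R$. Hence $\delta^2\le4\varepsilon R+\varepsilon^2\le5\varepsilon R$, a contradiction. Theorem 3.1, applied to $K$, gives the lower bound.

**Step 2. Localizing the fixed point of a contraction.** Let $U:E\to E$ be $(1-\mu)$-Lipschitz, where $0<\mu<1$. Suppose that its fixed point $p$ lies in $K=E\cap B(z,R)$. Put $\delta=\sqrt\mu R/4$. We find a point within $R/2$ of $p$ in $\operatorname{sh}(K,\delta)$ rounds.

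Run an optimal rule for $K$, taking $u_k$ in the direction of $v_k=Ux_k-x_k$. If $v_k=0$, then $x_k=p$ and we stop. Otherwise consider the affine functions
$$g_k(w)=\|x_k-w\|^2-\|Ux_k-w\|^2=2\langle v_k,w-x_k\rangle-\|v_k\|^2.$$
The inequality $g_k(w)\ge\delta^2$ implies $\langle u_k,w-x_k\rangle\ge\delta$. So no point of $K$ satisfies it for all $k$.

Output any $z'\in K$ such that $g_k(z')\ge\mu\|x_k-z'\|^2$ for all $k$. Such points exist, since $p$ is one. Then
$$g_k\Big(\frac{z'+p}2\Big)\ge\frac\mu2\big(\|x_k-z'\|^2+\|x_k-p\|^2\big)\ge\frac\mu4\|z'-p\|^2$$
for all $k$. This forces $\|z'-p\|<R/2$.

**Step 3. The upper bound.** Let $J$ be the least integer with $2^{-J}D\le\varepsilon/4$. Put $R_j=2^{1-j}D$ and $\mu_j=\varepsilon/(6JR_j)$, so that $\mu_j<1$ for $j\le J$. Start with $U_0=T$ and any $z_1\in E$, and let $p_0\in F(T)$.

Suppose that $U_{j-1}$ is nonexpansive and fixes a point $p_{j-1}$ with $\|z_j-p_{j-1}\|\le R_j$. Let $p_j$ be the fixed point of
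$$U_j=(1-\mu_j)U_{j-1}+\mu_jz_j.$$
Monotonicity of $I-U_{j-1}$ gives $\langle z_j-p_j,p_j-p_{j-1}\rangle\ge0$. Hence
$$\|z_j-p_j\|^2+\|p_j-p_{j-1}\|^2\le R_j^2.$$
Step 2 now produces $z_{j+1}$ with $\|z_{j+1}-p_j\|\le R_{j+1}$. One evaluation of $U_j$ costs one evaluation of $T$.

Since $\|p_J-p_{j-1}\|\le2R_j$, we have
$$\|U_jp_J-U_{j-1}p_J\|=\mu_j\|z_j-U_{j-1}p_J\|\le3\mu_jR_j=\frac\varepsilon{2J}.$$
Summing gives $\|p_J-Tp_J\|\le\varepsilon/2$. Therefore $\|z_{J+1}-Tz_{J+1}\|\le\varepsilon$.

The total number of rounds is at most
$$\sum_{j\le J}\operatorname{sh}\Big(E\cap B(z_j,R_j),\sqrt{\varepsilon R_j/(96J)}\Big).$$
Since $J\le C\ell$, Theorem 3.1 gives the upper bound in (1.5). ∎

For ellipsoids, both formulas become explicit without any assumption on how the semiaxes decay.

**Corollary 3.4.** *Let $a_1\ge a_2\ge\dots>0$, $E=\{x\in\ell_2:\sum x_i^2/a_i^2\le1\}$ and $0<\varepsilon\le2a_1$. Then*
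$$\mathcal N_1(E,\varepsilon)\asymp\#\{k:a_k\ge\varepsilon k\},\qquad\mathcal N_m(E,\varepsilon)\asymp\#\{k:a_k\ge\varepsilon\sqrt k\}\quad(m\ge2).$$

*Proof.* A $k$-dimensional ball of radius $t\sqrt k$ contains a cube of side $2t$, so it $t$-shatters a tree of depth $k$. This gives both lower bounds, with $z=0$ and $R=\varepsilon k$ in (1.5).

For the upper bounds, suppose that the coordinates of $K\subset E$ beyond the $k$th lie in a ball of radius $\rho$. Then $K$ is covered by $(1+2\operatorname{diam}K/t)^k$ balls of radius $\rho+t$. Lemma 2.1, (2.2) and the facts listed after (2.1) give
$$\operatorname{sfat}(K,t)\le C\log(3+\operatorname{diam}K/t)\,(1+k+\rho^2/t^2).$$
Let $k$ be the count in the statement. Take $\rho=a_{k+1}$ in (1.4), and $\rho=\min\{R,a_{k+1}\}$ in (1.5). In both cases $\rho^2/t^2<k+1$. ∎

## 4. Convex Feasibility Problem

We return to the feasibility problem of [1, Section 4], with $E$ bounded. The data are as follows.

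- The mapping $S:E\to E$ is $\kappa$-strictly pseudocontractive, where $0\le\kappa<1$:
$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2.$$
- Finitely many mappings $A_j,B_i:E\to H$ are inverse-strongly monotone, with constants $\rho_j,\beta_i>0$. For $B_i$, this means $\langle B_ix-B_iy,x-y\rangle\ge\beta_i\|B_ix-B_iy\|^2$.
- The function $\varphi:E\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous.
- Each bifunction $F_j:E\times E\to\mathbb R$ is monotone and vanishes on the diagonal. It is weakly upper semicontinuous in its first variable, and convex and lower semicontinuous in its second.

Let $\Theta$ be the set of $x\in F(S)$ such that, for all $y\in E$ and all $i,j$,
$$\langle B_ix,y-x\rangle\ge0,\qquad F_j(x,y)+\langle A_jx,y-x\rangle+\varphi(y)\ge\varphi(x). \tag{4.1}$$
The resolvent $T_r^{F_j}x$ is the unique $z\in E$ satisfying
$$F_j(z,y)+\varphi(y)+r^{-1}\langle y-z,z-x\rangle\ge\varphi(z)\qquad(y\in E).$$
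For $0<r_j\le2\rho_j$ and $0<\lambda_i\le2\beta_i$, consider the mappings
$$\kappa I+(1-\kappa)S,\qquad P_E(I-\lambda_iB_i),\qquad T_{r_j}^{F_j}(I-r_jA_j). \tag{4.2}$$

**Theorem 4.1.** *Under these assumptions, let $\Theta\ne\emptyset$ and $0<\varepsilon\le D$. The method of Theorem 3.2 finds a point $y_\varepsilon$ that each mapping in (4.2) moves by at most $\varepsilon$. It uses $\preceq\operatorname{sfat}(E,\varepsilon)$ rounds of evaluations of these mappings, and $y_\varepsilon\to P_\Theta x_0$ strongly as $\varepsilon\to0$.*

*For every $E$, this bound is optimal among deterministic methods up to the factor $C\ell^C$. This holds already for $\kappa=0$ and one variational inequality with $\lambda_1=2\beta_1=1$.*

*Proof.* By [1, Lemmas 2.2, 2.3, 2.9 and 2.10], the mappings (4.2) are nonexpansive self-mappings of $E$ with common fixed point set $\Theta$. So Theorem 3.2 applies.

For optimality, take $S=T_+$ and $B_1=I-T_-$, with $T_\pm$ from the proof of Theorem 3.2. Then $B_1$ is $\frac12$-inverse-strongly monotone and $P_E(I-B_1)=T_-$. ∎

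The same number governs convex minimization.

**Theorem 4.2.** *Let $E\subset H$ be bounded, closed and convex, and let $0<\varepsilon\le D$. Consider convex $1$-Lipschitz functions $f:H\to\mathbb R$, with an oracle that returns the value and an arbitrary subgradient at a point of $E$. The least number of queries with which a deterministic method can guarantee an output $x\in E$ with $f(x)\le\min_Ef+\varepsilon$ is $\asymp\operatorname{sfat}(E,\varepsilon)$.*

*Proof.* Run a rule attaining $\operatorname{sh}(E,\varepsilon)$, with $u_k$ opposite to the subgradient. Stop if the subgradient is zero. If $p$ minimizes $f$ on $E$ and $f(x_k)>f(p)+\varepsilon$, then $\langle u_k,p-x_k\rangle\ge\varepsilon$. This cannot happen in every round, so the best query is an $\varepsilon$-minimizer.

Conversely, suppose that a method uses $n-1$ queries, where $n\le\operatorname{ind}(E,2\varepsilon)$. Feed the queries and the output $x_n$ to the opponent in (2.4), and put
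$$f(x)=\max_{k\le n}\big(-\langle e_k,x\rangle-k\varepsilon/n\big).$$
At $x_j$, only terms with $k\le j$ can be active, so the answers can be given in time. We have $f(x_n)\ge-\varepsilon$, while $f(p)<-2\varepsilon$ for the opponent's point $p$. Thus the method fails. Theorem 3.1 completes the proof. ∎
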